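# Identifying pseudo-strata without a known odds ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers differ in how an advertisement changes their purchases, and their response types, or principal strata, are never observed. Luo, Wu and Geng (2025) identified the stratum-specific revenues and the optimal pseudo-strata rule from an additive revenue model with a known basis. They assumed that the odds ratio between the two potential purchases is a known function of the covariates. We show that neither the odds ratio nor the basis has to be known. If the two covariate blocks take $K$ and $J$ values, the observed law generically determines all strata probabilities and revenue functions up to one scalar if and only if $(K-4)(J-4)\ge 12$. Continuous covariates are allowed. We find the sharp range of the scalar. The scalar itself is generically identified when the within-stratum variances are additive, for example constant, or when the odds ratio depends on only one block. For a known basis we also give an observable rank condition, closed-form formulas and convergence rates.

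## 1 Introduction

### 1.1 Background and Main Contributions

An advertiser would like to tell apart always buyers, never buyers, persuadable buyers and discouraged buyers. These groups are the principal strata of Frangakis and Rubin (2002). Since membership is latent, Luo, Wu and Geng (2025), hereafter LWG, assign each customer a *pseudo-stratum* by a Bayes rule that weighs the revenue consequences of misclassification.

Their method rests on their Theorem 2, which identifies the revenue functions and the Bayes rule. The covariates are split as $X=(A,C)$, and each revenue function has the form $\mu^{\mathsf T}q(A)+h(C)$. The analyst must supply the $p$-dimensional basis $q$ and the entire odds ratio function $\theta(X)$ between the two potential purchases. The proof solves a linear system at each value of $C$ and uses $2p+2$ values of $A$.

That proof treats the two arms separately. We use the fact that the same always buyers appear in both. Our contributions are as follows.

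1. With both $\theta$ and $q$ unknown, we prove that the model is generically identifiable up to one scalar exactly when $(K-4)(J-4)\ge12$ (Theorem 1). Five values of $A$ thus suffice for every $p$ once $C$ takes sixteen values. Four do not suffice on any finite support.
2. For known $q$, we replace genericity by a rank condition on the observed law and obtain explicit formulas (Theorem 2).
3. We determine the sharp identified set (Theorem 3). The revenue functions of persuadable and discouraged buyers do not depend on the remaining scalar.
4. We recover the full conclusion of LWG's theorem, together with $\theta$ itself, under any one of four conditions (Theorem 4). Two of them involve no model for $\theta$.

### 1.2 Related Work

One line of work settles for bounds, on strata probabilities (Tian and Pearl, 2000) or on stratum means (Zhang and Rubin, 2003). The bounds on means are the trimming bounds of Horowitz and Manski (1995), which we use in Theorem 3.

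Point identification through an auxiliary covariate was developed by Ding et al. (2011). Without monotonicity, Wang, Zhou and Richardson (2017) assume a known association function, and Jiang and Ding (2021) require the strata probabilities to be identified beforehand. Tong et al. (2025) and Chen, Harhay and Li (2026) also treat $\theta$ as known. The association has been learned from data under other restrictions, such as normal outcomes (Zhang, Rubin and Mealli, 2009) or transition probabilities that are invariant across trials (Wu and Mao, 2025). The closest result is that of Jiang, Ding and Geng (2016). They obtain local identification without monotonicity when the outcome is informative in every stratum and its within-stratum law is the same in all trials.

Several ideas come from work on mixtures. Henry, Kitamura and Salanié (2014) showed that an exclusion restriction leaves a finite-dimensional identified set. A scale ambiguity in the mixing weight appears in Deb et al. (2022), and Bordes, Kojadinovic and Vandekerkhove (2013) use higher moments to separate a weight from a regression function. In these two papers one component is known. Our conic condition comes from rigidity theory (Bolker and Roth, 1980; Whiteley, 1984).

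In the present setting all components are unknown, every covariate may affect revenue directly, and identification is global.

## 2 Notation and Setup

We observe independent copies of $(X,Z,S,Y)$. Here $X=(A,C)$ is a Euclidean covariate vector, $Z$ is a binary treatment, $S=S_Z$ is the purchase indicator and $Y=Y_Z$ is the revenue. The potential revenues are integrable, and $Y_z=0$ when $S_z=0$. The stratum is $G=S_0S_1$. Write

$$\pi_g(X)=\operatorname{pr}(G=g\mid X),\qquad \mathcal L_{z,g}(X)=\mathbb E(Y_z\mid G=g,X),\qquad \theta=\frac{\pi_{00}\pi_{11}}{\pi_{10}\pi_{01}}.$$

Given known integrable costs $\chi_z(X)$, put $N_g=\mathcal L_{1,g}-\chi_1-\mathcal L_{0,g}+\chi_0$ and $\rho_g=\mathbb I(N_g\ge0)$. The misclassification reward and the Bayes rule of LWG are

$$\mathcal R(\tilde g\mid g)=\frac{\mathbb E\{\pi_g(\mathcal L_{0,g}-\chi_0+\rho_{\tilde g}N_g)\}}{\mathbb E(\pi_g)},\qquad G^*=\arg\max_{\tilde g}\sum_g\mathcal R(\tilde g\mid g)\,\pi_g(X),\tag{1}$$

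with ties broken in a fixed order. Both are determined by $(\pi,\mathcal L)$ and the law $P_X$ of $X$.

We describe the four nonzero revenue functions by two $\mathbb R^2$-valued functions,

$$B=(B_0,B_1)=(\mathcal L_{0,10},\mathcal L_{1,01}),\qquad D=(D_0,D_1)=(\mathcal L_{0,11},\mathcal L_{1,11})-B.$$

We also put $\alpha=(\alpha_0,\alpha_1)=(\pi_{10},\pi_{01})/\pi_{11}$. Then $(\pi_{11},\pi_{10},\pi_{01},\pi_{00})$ is proportional to $(1,\alpha_0,\alpha_1,\theta\alpha_0\alpha_1)$, so $\alpha$ and $\theta$ can be chosen independently. Finally, let $e_z(X)=\mathbb E(S\mid Z=z,X)$ and $m_z(X)=\mathbb E(Y\mid Z=z,X)$.

## 3 Identification Results

The first two assumptions are in force throughout.

**Assumption 1 (Ignorability and positivity).** $Z$ is independent of $(S_0,S_1,Y_0,Y_1)$ given $X$. Almost surely, $0<\operatorname{pr}(Z=1\mid X)<1$ and $\pi_g(X)>0$ for every $g$.

**Assumption 2 (Additive model).** The functions $\mathcal L_{z,g}$ belong to $\mathcal H$, where $\mathcal H$ is one of

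$$\mathcal H_{\rm add}=\{f(A)+h(C)\},\qquad \mathcal H_q=\{\mu^{\mathsf T}q(A)+h(C)\}.$$

Here $f$ and $h$ are arbitrary measurable functions, and $q$ is a known vector of $p\ge1$ functions.

LWG use $\mathcal H_q$. Under Assumption 1,

$$e_0=\pi_{11}+\pi_{10},\qquad e_1=\pi_{11}+\pi_{01},\qquad m_z=e_zB_z+\pi_{11}D_z\quad(z=0,1).\tag{2}$$

Call a full-data law *compatible* if it satisfies Assumptions 1 and 2 and induces the true observed law. We mark its parameters with primes. The true law is *identifiable up to scale* if every compatible law has

$$B'=B,\qquad \pi_{11}'=t\,\pi_{11},\qquad D'=D/t\quad\text{almost surely}$$

for some constant $t>0$.

### 3.1 Identification up to Scale

Let $K$ and $J$ be the numbers of support points of $A$ and $C$, possibly infinite. Write $D(a,c)=\xi(a)-\zeta(c)$ with $\xi(a),\zeta(c)\in\mathbb R^2$. A *conic* is the zero set of a nonzero polynomial of degree at most two on $\mathbb R^2$.

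**Assumption 3 (Support and general position).**

1. $P_X$ and $P_A\otimes P_C$ have the same null sets.
2. $D_0D_1\ne0$ almost surely.
3. For $P_A^3\otimes P_C^3$-almost every choice of distinct $a_1,a_2,a_3$ and distinct $c_1,c_2,c_3$, no conic contains all six points $\xi(a_i),\zeta(c_i)$.

On a finite support, the last two conditions hold for Lebesgue-almost every $D$ with components in $\mathcal H_{\rm add}$.

We say that a statement holds for *generic* $\alpha$ if it holds with probability one whenever $\alpha$ is drawn as a positive, jointly measurable random field whose values at any finitely many distinct points have a joint Lebesgue density. On a finite support this means Lebesgue-almost every $\alpha$. For continuous covariates, one may perturb any measurable $\log\alpha_0$ and $\log\alpha_1$ by independent squared-exponential Gaussian processes of arbitrarily small variance.

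**Theorem 1.**

*(a) Fix $P_X$ and $\mathcal L$ satisfying Assumption 3. Suppose that $K,J\ge5$ and*

$$(K-4)(J-4)\ge12.\tag{3}$$

*For generic $\alpha$, every law with these $P_X$, $\mathcal L$ and $\alpha$ is identifiable up to scale. This holds for either choice of $\mathcal H$ and for every odds ratio function $\theta$.*

*(b) Let the support of $X$ be a finite $K\times J$ table. Suppose that $\mathcal H=\mathcal H_{\rm add}$ and (3) fails, or that $\mathcal H=\mathcal H_q$ with $q(A)$ nonconstant and $K\le4$. Then there is a nonempty open set of parameters $(\pi,\mathcal L)$, each of which belongs to a law that is not identifiable up to scale.*

In (a), the competing laws need not be generic or satisfy Assumption 3. The minimal tables are $5\times16$, $6\times10$, $7\times8$ and their transposes. The argument of LWG does not reach $\mathcal H_{\rm add}$ even when $\theta$ is known, since on a finite support that model has $p=K-1$ and $2p+2>K$.

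**Remark 1.** The conic condition cannot simply be dropped. Suppose that, on a finite table, the points $\xi(a),\zeta(c)$ are distinct and lie on the unit circle. The quarter-turn of $\xi(a)+\zeta(c)$ is then additive and equals $\lambda D$ for a nonconstant function $\lambda$. For small $\epsilon$, the pair $\pi_{11}/(1+\epsilon\lambda)$ and $(1+\epsilon\lambda)D$ also solves (2).

A generic statement does not decide whether a particular law is identifiable. For $\mathcal H_q$ there is an explicit criterion. Let $\phi=(1,q^{\mathsf T})^{\mathsf T}$, and let $\psi$ list a basis of the span of the products $\phi_i\phi_j$. Define

$$W(X)=(m_0\phi^{\mathsf T},\,m_1\phi^{\mathsf T},\,e_0\psi^{\mathsf T},\,e_1\psi^{\mathsf T})^{\mathsf T},\qquad \mathcal N(c)=\{b: b^{\mathsf T}W=0\text{ almost surely given }C=c\}.$$

The space $\mathcal N(c)$ depends only on the observed law. Split $b$ into blocks $b_1,\dots,b_4$ matching $W$, and let $b_q$ collect the $2p$ coefficients of $q$ in $b_1$ and $b_2$.

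**Theorem 2.** *Let $\mathcal H=\mathcal H_q$. Suppose that $D_0D_1\ne0$ and $\dim\mathcal N(C)\le1$ almost surely. Then the law is identifiable up to scale. Moreover $\dim\mathcal N(C)=1$, and any nonzero $b\in\mathcal N(C)$ gives*

$$B_0=-\frac{b_3^{\mathsf T}\psi}{b_1^{\mathsf T}\phi},\qquad B_1=-\frac{b_4^{\mathsf T}\psi}{b_2^{\mathsf T}\phi},\qquad \pi_{11}\propto T:=\|b_q\|\,\frac{|m_0-e_0B_0|}{|b_2^{\mathsf T}\phi|},\tag{4}$$

*where the constant of proportionality does not depend on $X$.*

### 3.2 The Sharp Identified Set

Put $\kappa_0=\operatorname{pr}(G=11)$ and $\ell=\pi_{11}/\kappa_0$. Thus $\ell$ is the density of the covariate law of always buyers relative to $P_X$.

A compatible law must reproduce the whole distribution of revenue, so (2) alone does not determine the range of the scale. Let $F_z^{-1}(\cdot\mid x)$ be the quantile function of $Y$ given $Z=z$, $S=1$ and $X=x$. Consider

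$$\int_0^wF_z^{-1}(u\mid x)\,du\ \le\ wy\ \le\ \int_{1-w}^1F_z^{-1}(u\mid x)\,du.\tag{5}$$

Let $\bar w_z(x)$ be the largest $w\in[0,1]$ satisfying (5) with $y=B_z(x)$. Let $\mathcal K$ be the interval of all $\kappa>0$ such that, almost surely,

$$e_0+e_1-1<\kappa\ell<\min(e_0,e_1),\qquad \kappa\ell\ge e_z(1-\bar w_z)\quad(z=0,1).$$

**Theorem 3.** *Suppose that the law is identifiable up to scale. Then $\mathcal L_{0,10}$, $\mathcal L_{1,01}$, $\ell$ and $\mathcal K$ are identifiable. The parameters of the compatible laws are exactly*

$$B'=B,\qquad\pi_{11}'=\kappa\ell,\qquad \mathcal L'_{z,11}=B_z+\frac{m_z-e_zB_z}{\kappa\ell},\qquad\kappa\in\mathcal K,\tag{6}$$

*with the other strata probabilities determined by (2). Substituting (6) in (1) gives the identified set of $(\mathcal R,G^*)$.*

A sensitivity analysis over all functions $\theta(X)$ therefore reduces, without loss, to one over the proportion $\kappa$ of always buyers. If $B$ is integrable, $\mathbb E(Y_1-Y_0\mid G=11)$ is affine in $1/\kappa$, so its sharp bounds come from the endpoints of $\mathcal K$.

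The scalar cannot be removed in general. If $\min(\alpha_0,\alpha_1)\ge\epsilon>0$, then $\mathcal K$ contains $[\kappa_0,(1+\epsilon)\kappa_0)$.

### 3.3 Point Identification

**Theorem 4.** *Suppose that the law is identifiable up to scale. Then $\theta$, all $\pi_g$ and $\mathcal L_{z,g}$, the rewards $\mathcal R$ and the rule $G^*$ are identifiable in each of the following cases.*

*(i) Both $\pi_{00}/\pi_{11}$ and $\min(\alpha_0,\alpha_1)$ have essential infimum zero.*

*(ii) One knows $\operatorname{pr}(G=11)$, or the marginal odds ratio of $(S_0,S_1)$, or $\theta$ on a given set of positive probability.*

*(iii) The model requires $\theta$ to be an unspecified function of $C$ alone, and no functions $h_1,h_2$ satisfy*

$$\alpha_0+\alpha_1=h_1(C)+h_2(C)\,\alpha_0\alpha_1\quad\text{almost surely}.\tag{7}$$

*(iv) The model requires the variances $\operatorname{var}(Y_z\mid G=g,X)$ to belong to $\mathcal H$, and for at least one $z$, no $H_1,H_2\in\mathcal H$ satisfy*

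$$D_z^2=H_1+\alpha_zH_2\quad\text{almost surely}.\tag{8}$$

*In the setting of Theorem 1(a), the nondegeneracy conditions on (7) and (8) both hold for generic $\alpha$.*

Case (iii) contains the specification $\theta=e^\eta$ that LWG use in their numerical work, now with $\eta$ unknown. Case (iv) contains homoscedastic errors of any shape. Together with Theorem 1, it gives both conclusions of LWG's Theorem 2 with $q$ unknown and $\theta(X)$ unrestricted.

## 4 Estimation and Inference

### 4.1 Estimation Procedure

Take $\mathcal H=\mathcal H_q$ and fix a probability measure $\nu$ with $\nu\otimes P_C\ll P_X$. Put $\Gamma(c)=\int W(a,c)W(a,c)^{\mathsf T}\nu(da)$, and write $\mathbb P_n$ for the sample average. Let $\hat\kappa$ be a supplied value or estimate of $\kappa_0$.

*Step 1.* Estimate $e_z$ and $m_z$ by regression, and form the plug-in matrix $\hat\Gamma(c)$.

*Step 2.* Take a unit eigenvector $\hat b(c)$ for the smallest eigenvalue of $\hat\Gamma(c)$. Compute $\hat B$ and $\hat T$ from (4), and put $\hat\ell=\hat T/\mathbb P_n\hat T$.

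*Step 3.* Compute $\hat\pi$ and $\hat{\mathcal L}$ from (6) at $\hat\kappa$. Compute $\hat{\mathcal R}$ and $\hat G^*$ from (1), with $\mathbb P_n$ in place of $\mathbb E$.

### 4.2 Convergence Rates

**Assumption 4.** There are $\delta>0$, $M<\infty$ and $\gamma\in(0,1/2]$ such that the following hold.

1. The functions $q$, $\chi_z$ and $\mathcal L_{z,g}$ are bounded. The quantities $\pi_{11}$, $|D_0|$, $|D_1|$ and the second smallest eigenvalue of $\Gamma(C)$ are at least $\delta$.
2. $\sup|\hat e_z-e_z|+\sup|\hat m_z-m_z|+|\hat\kappa-\kappa_0|=O_p(n^{-\gamma})$ for $z=0,1$.
3. $\operatorname{pr}(|N_g|\le u)\le Mu$ for all $u>0$ and $g\ne00$.

**Proposition 1.** *Under Assumption 4, the errors of $\hat\pi_g$ and $\hat{\mathcal L}_{z,g}$ are $O_p(n^{-\gamma})$, uniformly outside a fixed null set. Also $\hat{\mathcal R}-\mathcal R=O_p(n^{-\gamma})$. For almost every $x$, the probability that $\hat G^*(x)$ attains the maximum in (1) tends to one.*

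This is the analogue of Theorem 3 of LWG, with one number supplied in place of $\theta(X)$. The regression rates are assumed only for the observable functions $e_z$ and $m_z$.

## 5 Application to Multinomial Logistic Strata

**Proposition 2.** *Let $\mathcal H=\mathcal H_q$ with $q(A)=A$, where $A$ is scalar and has a Lebesgue density given $C$. Suppose that $\pi_g\propto\exp\{h_g(C)+\iota_gA\}$ with $\iota_{10},\iota_{01},\iota_{11}$ distinct. If $D_0(\cdot,C)$ and $D_1(\cdot,C)$ are almost surely linearly independent, then the conditions of Theorem 2 hold.*

Consider the simulation design in Section S7 of LWG. It has Gaussian covariates, $(\iota_{10},\iota_{01},\iota_{11})=(-1,1,0)$, and

$$D_0=0.7+2.3C+2.6C^2-0.1A,\qquad D_1=-0.5+0.05C-2.4C^2+2.65A.$$

These functions of $A$ are proportional for at most two values of $C$, so Proposition 2 applies. In addition,

$$\pi_{00}/\pi_{11}=\exp(0.5C-0.1-\eta),\qquad \alpha_1=\exp(0.3+A-0.5C-\eta),$$

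and both have essential infimum zero. By Theorem 4(i), the assumption of a known odds ratio can be deleted in that design, with nothing put in its place.

## 6 Discussion

The additive revenue model carries almost all of the information that the odds ratio was meant to provide. Once the model is adopted and the law is identifiable up to scale, every odds ratio function outside the family (6) is incompatible with the observed law.

Our nondegeneracy conditions and the rank condition of LWG are not nested. Ours require the contrast $D$ to vary with $A$, which excludes a pure instrument and the design in their Section 6. With $p=1$ and known $\theta$, their argument can work with four values of $A$. By Theorem 1(b), four values are not enough on a finite support when $\theta$ is unknown. We have not studied estimation in $\mathcal H_{\rm add}$, or estimation of $\kappa_0$ in the cases of Theorem 4.

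# Supplementary Material

Throughout, $r_z=1+\alpha_z=e_z/\pi_{11}$, and $\circ$ is the coordinatewise product in $\mathbb R^2$. On a table, rows are values of $A$ and columns are values of $C$. An additive $D=\xi-\zeta$ on a table is *regular* if $D_0D_1\ne0$ in every cell and the six points attached to any three rows and three columns lie on no conic.

## S1 Preliminaries

**Lemma S1.** *Let $\pi'$ be positive strata probabilities and let $B',D'$ have components in $\mathcal H$. Suppose that they satisfy (2) with the observed $e_z$ and $m_z$. They are the parameters of a compatible law if and only if, for $z=0,1$, (5) holds almost surely with $w=1-\pi'_{11}/e_z$ and $y=B_z'$.*

*Proof.* In a compatible law, given $Z=z$, $S=1$ and $X$, the event $G\ne11$ has probability $w$, and $Y$ has mean $y$ on it. The integral of $Y$ over an event of probability $w$ lies between the two tail integrals in (5). This proves necessity.

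Conversely, (5) gives a measurable $\lambda=\lambda_z(x)\in[0,1]$ such that $h=\lambda\mathbb I_{(0,w)}+(1-\lambda)\mathbb I_{(1-w,1)}$ satisfies $\int_0^1hF_z^{-1}=wy$. Given $X$, draw $G$ from $\pi'$. If $S_z=0$, set $Y_z=0$. Otherwise set $Y_z=F_z^{-1}(V_z\mid X)$, where $V_z$ has density $h/w$ on $(0,1)$ if $G\ne11$, and $(1-h)/(1-w)$ if $G=11$. Draw $Z$ independently given $X$, with the observed propensity.

Given $S_z=1$ and $X$, the variable $V_z$ is uniform, so the observed law is reproduced. The two stratum means are $B_z'$ and, by (2), $B'_z+D'_z$. ∎

The next lemma is a form of the classical rigidity criterion for complete bipartite frameworks (Bolker and Roth, 1980; Whiteley, 1984). We include a short proof.

**Lemma S2.** *Let $D$ be regular on a table with at least three rows and three columns. If $D'$ is additive and $\det(D,D')=0$ in every cell, then $D'=\lambda D$ for a constant $\lambda$.*

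*Proof.* Any two cells lie in a $3\times3$ subtable, and $D$ vanishes nowhere. It therefore suffices to treat a $3\times3$ table.

Write $D=\xi_i-\zeta_j$ and $D'=\xi_i'-\zeta_j'$. A pair of lines is a conic, so by symmetry we may assume that $\zeta_1,\zeta_2,\zeta_3$ are not collinear. Let $f(y)=Ly+y_0$ be the affine map with $f(\zeta_j)=\zeta_j'$. Put

$$H_i(y)=\det\{\xi_i-y,\ \xi_i'-f(y)\}.$$

This polynomial vanishes at $\zeta_1,\zeta_2,\zeta_3$ and at $\xi_i$. Its quadratic part $\det(y,Ly)$ does not depend on $i$. Each difference $H_i-H_{i'}$ is thus affine and vanishes at three noncollinear points, so it is zero. The common polynomial vanishes at all six points and hence is identically zero.

It follows that $\det(y,Ly)\equiv0$, so $L=\lambda I$. Then $H_i(y)=\det\{\xi_i-y,\xi_i'-f(\xi_i)\}\equiv0$ gives $\xi'_i=f(\xi_i)$. Hence $D'=\lambda D$. ∎

## S2 The proof of Theorem 1

### S2.1 Identification on a finite table

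We use the following facts about semialgebraic sets (van den Dries, 1998, Chapters 2 and 4). A projection is semialgebraic and has no larger dimension. The dimension of a set is at most the dimension of its projection plus the largest dimension of a fibre. A set of less than full dimension is Lebesgue null.

**Lemma S3.** *Let $D$ be regular on a $k\times j$ table, with $k,j\ge5$ and $(k-4)(j-4)\ge12$. For almost every $r\in\mathbb R^{2kj}$, every solution of*

$$D+r\circ U=\tau D'\quad\text{in every cell},\tag{S1}$$

*with $U,D'$ additive and $\tau$ real-valued, has $U=0$ and $\tau$ constant.*

*Proof.* If $U=0$, Lemma S2 gives $D'=\lambda D$, so $\tau=1/\lambda$. It remains to exclude $U\ne0$.

The zero set of an additive function $U=u(a)-v(c)$ is a union of blocks, one for each common value of $u$ and $v$. Distinct blocks share no row or column. There are finitely many such patterns, so we fix one, $\mathcal Z$, other than the whole table. Let its blocks have sizes $k_i\times j_i$. The number of cells outside $\mathcal Z$ is $n_*=kj-\sum_i k_ij_i$.

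*Counting the unknowns.* Let $\mathcal U$ be the space of additive $U$ vanishing on $\mathcal Z$. Let $\mathcal D$ be the space of additive $D'$ with $\det(D,D')=0$ on $\mathcal Z$. A solution whose $U$ has zero set $\mathcal Z$ lies in $\mathcal U\times\mathcal D$. Without restrictions, each space would have dimension $2(k+j-1)$.

Block $i$ imposes $2(k_i+j_i-1)$ independent conditions on $U$. If $k_i,j_i\ge3$, Lemma S2 shows that it also imposes $2(k_i+j_i-1)-1$ independent conditions on $D'$. Different blocks involve different row and column components, so these numbers add. Put $\Delta(k,j)=(k-4)(j-4)-11$. We obtain

$$n_*-(\dim\mathcal U+\dim\mathcal D-1)\ \ge\ \Delta(k,j)-\sum_i\beta_i,\tag{S2}$$

where $\beta_i=\Delta(k_i,j_i)$ if $k_i,j_i\ge3$, and $\beta_i=(k_i-2)(j_i-2)-2$ otherwise.

We claim that the right side is positive. We have $\beta_i<0$ unless $i\in I=\{i:k_i,j_i\ge5\}$. If $I$ is empty, the claim follows from $\Delta(k,j)\ge1$. Otherwise,

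$$\sum_i\beta_i\le\Big\{\sum_{i\in I}(k_i-4)\Big\}\Big\{\sum_{i\in I}(j_i-4)\Big\}-11<\Delta(k,j).$$

Indeed, the two factors are at most $k-4$ and $j-4$. Both bounds are attained only if a single block is the whole table.

*Counting the constraints.* Fix $(U,D')$ and a cell where $U\ne0$. The values of $r$ in that cell for which $D+r\circ U\in\mathbb RD'$ form an affine subset of $\mathbb R^2$. If this subset were the whole plane, $\mathbb RD'$ would contain $D$, $(U_0,0)$ and $(0,U_1)$. It would then be a coordinate axis containing $D$, contrary to $D_0D_1\ne0$. So the subset has dimension at most one.

By rescaling $\tau$, we may take $\|D'\|\in\{0,1\}$. Since $D\in\mathcal D$, this normalization leaves a subset of $\mathcal D$ of dimension $\dim\mathcal D-1$. Consider the normalized triples $(U,D',r)$ that solve (S1) for some $\tau$ and whose $U$ has zero set $\mathcal Z$. They form a semialgebraic set of dimension at most

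$$(\dim\mathcal U+\dim\mathcal D-1)+(2kj-n_*)<2kj,$$

by (S2). Its projection on the $r$-coordinates is null. ∎

### S2.2 The proof of part (a)

Choose finite $k\le K$ and $j\le J$ satisfying the hypotheses of Lemma S3. A *grid* consists of distinct $a_1,\dots,a_k$ and distinct $c_1,\dots,c_j$. "Almost every grid" refers to $P_A^k\otimes P_C^j$. A set of fewer than $K$ points has $P_A$-probability less than one, and similarly for $C$. Hence every partial grid extends to a grid with positive probability.

By Assumption 3, $D$ is regular on almost every grid. Also, any relation that holds $P_X$-almost surely holds in every cell of almost every grid.

The pairs $(D,r)$ for which the conclusion of Lemma S3 fails form a semialgebraic, hence Borel, set. Its section at each regular $D$ is null. By Fubini's theorem, for generic $\alpha$ the conclusion of Lemma S3 holds on almost every grid. This property involves only $P_X$, $D$ and $\alpha$.

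Fix such an $\alpha$ and take any compatible law. Subtracting its version of (2) and dividing by $\pi_{11}$ gives (S1) almost surely, with $U=B-B'$ and $\tau=\pi'_{11}/\pi_{11}$. So $U=0$ and $\tau$ is constant on almost every grid.

The extension property and Fubini's theorem now give $U=0$ almost everywhere. They also give $\tau(a,c)=\tau(a,c')$ and $\tau(a,c)=\tau(a',c)$ for almost all arguments, these equalities being trivial when the arguments coincide. Thus $\tau$ equals a constant $t>0$ almost surely, and $D'=D/t$. ∎

### S2.3 The proof of part (b)

Let $d$ be the dimension of $\mathcal H$ on the table. The parameter $\vartheta=(e,\pi_{11},B,D)$ ranges over an open subset of $\mathbb R^{3KJ+4d}$. Define the polynomial map

$$\Phi(\vartheta)=(e,\ e\circ B+\pi_{11}D)\in\mathbb R^{4KJ}.$$

It suffices to find an open set of parameters, each sharing its image with a parameter that is not a rescaling of it. To see this, give the first parameter the outcomes $Y_z=S_z\{\mathcal L_{z,G}(X)+\sigma\varepsilon\}$, with $\varepsilon$ an independent standard normal variable. For fixed $w\in(0,1)$, the outer terms of (5) tend to $-\infty$ and $+\infty$ as $\sigma\to\infty$. The table is finite, so for large $\sigma$ Lemma S1 makes the second parameter compatible.

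*Case 1: $4d-KJ\ge2$.* On the nonempty open set where the derivative of $\Phi$ has maximal rank, the fibres of $\Phi$ are locally manifolds of dimension at least two. They are therefore not contained in the curves of rescalings.

For $\mathcal H_{\rm add}$, we have $d=K+J-1$ and $4d-KJ=12-(K-4)(J-4)$. For $\mathcal H_q$ with nonconstant $q$ and $K\le4$, we have $d\ge J+1$ and $4d-KJ\ge4$. Only $\mathcal H_{\rm add}$ with $(K-4)(J-4)=11$ remains.

*Case 2: the $5\times15$ table or its transpose.* By symmetry take $K=5$, with rows $a=1,\dots,5$. To each column attach a parameter $\omega=(\zeta,\zeta',\tau)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^5$. In that column set

$$D_z=a-\zeta_z,\qquad D'_z=a-\zeta'_z,\qquad r_z=\tau_aD'_z-D_z.$$

On the open set $O=\{-1<\zeta_z<0,\ \zeta'_z<-6,\ \tau_a>1\text{ for all }z,a\}$ we have $r_z>\tau_a>1$. For columns chosen in $O$, take $\pi_{11}$ so small that $e_z=\pi_{11}r_z<1/2$, and take any additive $B$. Then

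$$\vartheta=(e,\pi_{11},B,D),\qquad\vartheta'=(e,\tau\pi_{11},B-(1,1),D')$$

both have positive strata probabilities, and $\Phi(\vartheta)=\Phi(\vartheta')$.

We will choose the columns so that $\Phi$ is a submersion at $\vartheta$. Every parameter near $\vartheta'$ then shares its image with one near $\vartheta$, and the two have different $B$, as required. Since $\Phi$ maps dimension $301$ to dimension $300$, it suffices to make the kernel of its derivative at most one-dimensional.

A kernel vector has $\dot e=0$. It is determined by its components $(\dot B,\dot D)$, which satisfy $\det(r\circ\dot B+\dot D,D)=0$. Write $\dot B(a,c)=v(a)+\dot B(1,c)$ and $\dot D(a,c)=w(a)+\dot D(1,c)$. Then $v(1)=w(1)=0$, so $(v,w)\in\mathbb R^{16}$.

In one column, the five equations form a linear system for the four coordinates of $\dot B(1,c)$ and $\dot D(1,c)$. Up to the signs of its columns, the augmented matrix has rows

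$$\big(r_0D_1,\ \ r_1D_0,\ \ D_1,\ \ D_0,\ \ r_0D_1v_0-r_1D_0v_1+D_1w_0-D_0w_1\big),\qquad a=1,\dots,5.$$

Its determinant $\Lambda_\omega(v,w)$ is linear in $(v,w)$ and must vanish. Row $a$ is affine in $\tau_a$, with coefficient

$$\big(D_0'D_1,\ \ D_1'D_0,\ \ 0,\ \ 0,\ \ D_0'D_1v_0-D_1'D_0v_1\big).$$

On any two rows $a_1,a_2$, the minor of $(D_1,D_0)$ is $(a_2-a_1)(\zeta_0-\zeta_1)$. The minor of $(D_0'D_1,D_1'D_0)$ is also a nonzero polynomial, as one sees at $\zeta'=(a_1,a_2)$. The coefficient of $\tau_1\tau_2$ in the leading $4\times4$ minor is a product of two such minors. So the first four columns have rank four on a nonempty open set $O'\subset O$.

Suppose that $\Lambda_\omega(v,w)=0$ for all $\omega\in O'$, and hence identically in $\omega$. Take distinct rows $a_1,a_2,a_3$. The coefficient of $\tau_{a_1}\tau_{a_2}\tau_{a_3}$ shows that, on these rows,

$$\det\big(D_0'D_1,\ D_1'D_0,\ D_0'D_1v_0-D_1'D_0v_1\big)\equiv0.$$

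Setting $\zeta'=(a_1,a_2)$ gives, identically in $\zeta$,

$$(a_3-a_1)(a_3-\zeta_1)\{v_0(a_3)-v_0(a_2)\}=(a_3-a_2)(a_3-\zeta_0)\{v_1(a_3)-v_1(a_1)\}.$$

Both braces vanish, so $v=0$.

The coefficient of $\tau_{a_1}\tau_{a_2}$ now shows that $\det(D_1,D_0,D_1w_0-D_0w_1)\equiv0$ on the other three rows. Thus, whenever $\zeta_0\ne\zeta_1$, the function $(a-\zeta_1)w_0-(a-\zeta_0)w_1$ is affine in $a$ on every three rows, and so on all five. Varying $\zeta$ shows that $w_0$, $w_1$ and $a(w_0-w_1)$ are affine. Hence $w_0=w_1$ is a multiple of $a-1$.

The functionals $\Lambda_\omega$, $\omega\in O'$, therefore span a space of dimension at least $15$. Choose the fifteen columns in $O'$ so that their functionals are independent. This confines $(v,w)$ to a line. By the rank-four property, $(v,w)$ determines the rest of the kernel vector. ∎

## S3 The proof of Theorem 2

Eliminating $\pi'_{11}$ from (2) shows that every compatible law satisfies

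$$D_1'm_0-D_0'm_1-D_1'B_0'e_0+D_0'B_1'e_1=0.\tag{S3}$$

At fixed $c$, let $b'(c)$ be the coefficient vector of $(D_1',-D_0',-D_1'B_0',D_0'B_1')$ in $(\phi,\phi,\psi,\psi)$. Then $b'(c)\in\mathcal N(c)$ for almost every $c$. By Assumption 2, its slope part $b'_q$ does not depend on $c$.

The vector $b^\circ(c)$ of the true law is nonzero because $D\ne0$. Hence $\dim\mathcal N(c)=1$ and $b'(c)=\lambda(c)b^\circ(c)$.

We have $\lambda(c)\ne0$. Otherwise $D'(\cdot,c)=0$, and the relations $m_0=e_0B_0'$ and $m_1=e_1B_1'$ would give two independent elements of $\mathcal N(c)$.

We also have $b^\circ_q\ne0$. Otherwise $D$ would depend only on $c$, and multiplying the true version of (S3) by $q_1(A)$ would give an element of $\mathcal N(c)$ independent of $b^\circ(c)$.

The equation $b'_q=\lambda(c)b_q^\circ$ now shows that $\lambda$ is constant. Comparing blocks gives $D'=\lambda D$, and then $B'=B$ because $D_0D_1\ne0$. By (2), $\pi'_{11}=\pi_{11}/\lambda$, and in particular $\lambda>0$.

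The expressions in (4) are unchanged when $b$ is multiplied by a nonzero number. At $b=b^\circ(C)$ they equal $B_0$, $B_1$ and $\|b_q^\circ\|\pi_{11}$. ∎

## S4 The proof of Theorem 3

All compatible laws share $B$ and $\ell$, and hence $\bar w_z$ and $\mathcal K$. Each has the form (6) for some $\kappa>0$.

Conversely, for any $\kappa>0$, the parameters (6) satisfy (2). They also satisfy Assumption 2, since $\mathcal L'_{z,11}=B_z+(\kappa_0/\kappa)D_z$. Their strata probabilities are positive exactly when $e_0+e_1-1<\kappa\ell<\min(e_0,e_1)$.

The left term of (5) is convex in $w$, and the right term is concave. Both are continuous and vanish at zero. So (5) with $y=B_z$ holds exactly for $w\in[0,\bar w_z]$. By Lemma S1, the remaining requirement for compatibility is $1-\kappa\ell/e_z\le\bar w_z$ for both $z$. These conditions together say that $\kappa\in\mathcal K$. ∎

## S5 The proof of Theorem 4

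Take a compatible law with scale $t$, and put $s=t-1$. By (2),

$$(\pi'_{11},\pi'_{10},\pi'_{01},\pi'_{00})=\pi_{11}\,(t,\ \alpha_0-s,\ \alpha_1-s,\ \theta\alpha_0\alpha_1+s).\tag{S4}$$

In each case we show that $s=0$.

(i) Positivity requires $-\pi_{00}/\pi_{11}<s<\min(\alpha_0,\alpha_1)$ almost surely. This forces $s=0$.

(ii) By (S4), each listed quantity is strictly increasing in $t$.

(iii) Computing the odds ratio $\theta'$ from (S4) gives

$$\theta's(\alpha_0+\alpha_1)=(\theta'-t\theta)\alpha_0\alpha_1+\theta's^2-ts.$$

Both $\theta$ and $\theta'>0$ depend only on $C$. If $s\ne0$, this is a relation of the excluded form (7).

(iv) In arm $z$, let $\sigma_1^2$ be the conditional variance for always buyers, and $\sigma_2^2$ that for the other purchasing stratum. Compute $\mathbb E\{S(Y-B_z)^2\mid Z=z,X\}$ under both laws and divide by $\pi_{11}$. This gives

$$\alpha_z\sigma_2^2+\sigma_1^2+D_z^2=(\alpha_z-s)\sigma_2'^2+t\sigma_1'^2+D_z^2/t.$$

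If $t\ne1$, this is a relation of the form (8) for both values of $z$, a contradiction.

It remains to prove genericity. By the Fubini argument of Section S2.2, it suffices to verify the two nondegeneracy conditions on a $k\times j$ table with $k,j\ge5$, for each regular $D$ and almost every $\alpha$.

For (7), the determinant of $(1,\alpha_0\alpha_1,\alpha_0+\alpha_1)$ over three cells of one column is a nonzero polynomial in $\alpha$. Relation (7) would make it vanish.

For (8), take three rows and three columns. Their six points are distinct, since any five points lie on a conic. At least one of the two triples is not collinear. So for some $z$, both $\xi_z$ and $\zeta_z$ are nonconstant. Relabel so that $\xi_z(1)\ne\xi_z(2)$ and $\zeta_z(1)\ne\zeta_z(2)$. The double difference of $D_z^2$ on $\{1,2\}^2$ is then

$$-2\{\xi_z(1)-\xi_z(2)\}\{\zeta_z(1)-\zeta_z(2)\}\ne0.$$

View the cells as edges of the complete bipartite graph on the rows and columns. Let

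$$\mathcal E=\{(3,c):c\ne4\}\cup\{(a,3):a\ne4\}\cup\{(5,4),(4,5)\}.$$

Both $\mathcal E$ and its complement are connected spanning subgraphs, and the complement contains $\{1,2\}^2$. An additive function that vanishes on a connected spanning subgraph is zero.

Take $\alpha_z=\mathbb I_{\mathcal E}$, and suppose that $H_1+\alpha_zH_2+\beta D_z^2=0$ with $H_1,H_2$ additive and $\beta\in\mathbb R$. The double difference gives $\beta=0$. The complement of $\mathcal E$ gives $H_1=0$, and then $\mathcal E$ gives $H_2=0$.

The linear map $(H_1,H_2,\beta)\mapsto H_1+\alpha_zH_2+\beta D_z^2$ is thus injective at one value of $\alpha_z$. Some maximal minor is therefore a nonzero polynomial in $\alpha_z$, so the map is injective for almost every $\alpha_z$. This excludes (8). ∎

## S6 The proof of Proposition 1

By (S3), the vector $b^\circ(c)$ lies in the kernel of $\Gamma(c)$ for almost every $c$, and Assumption 4 makes that kernel one-dimensional. The argument of Section S3 again gives $b_q^\circ\ne0$. Boundedness of $q$ and $\mathcal L$ bounds $\|b^\circ(c)\|$. It also gives $\epsilon_n:=\sup_c\|\hat\Gamma(c)-\Gamma(c)\|=O_p(n^{-\gamma})$ in operator norm, outside a fixed null set.

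The smallest eigenvalue of $\hat\Gamma(c)$ lies in $[0,\epsilon_n]$, so $\|\Gamma(c)\hat b(c)\|\le2\epsilon_n$. The component of $\hat b(c)$ orthogonal to $b^\circ(c)$ therefore has norm at most $2\epsilon_n/\delta$. Thus $\hat b=\pm b^\circ/\|b^\circ\|+O_p(n^{-\gamma})$ uniformly.

The sign does not affect (4), and the true denominators in (4) and (6) are bounded away from zero. Moreover, $\mathbb P_n\hat T=\|b_q^\circ\|\kappa_0+O_p(n^{-\gamma})$. This gives the uniform rates for $\hat\pi$ and $\hat{\mathcal L}$.

For the rewards we use a margin argument, as LWG do. The policy $\rho_{00}$ is known. For $g\ne00$, on the event $\sup|\hat N_g-N_g|\le un^{-\gamma}$,

$$\mathbb P_n|\hat\rho_g-\rho_g|\le\mathbb P_n\mathbb I(|N_g|\le un^{-\gamma}).$$

The right side has mean at most $Mun^{-\gamma}$. Taking $u$ large shows that the left side is $O_p(n^{-\gamma})$.

All factors in (1) are bounded, the sample averages of the true integrands have error $O_p(n^{-1/2})$, and $\mathbb E(\pi_g)>0$. Hence $\hat{\mathcal R}-\mathcal R=O_p(n^{-\gamma})$. The four scores in (1) converge at almost every $x$, which proves the last assertion. ∎

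## S7 The proof of Proposition 2

Fix $c$ at which $D_0$ and $D_1$ are linearly independent. Each has at most one root in $a$, so $D_0D_1\ne0$ almost surely.

An element of $\mathcal N(c)$ is a relation $H_0m_0+H_1m_1+Q_0e_0+Q_1e_1=0$, where $H_z$ and $Q_z$ are polynomials in $a$ of degrees at most one and two. Put $R_z=Q_z+H_zB_z$. By (2), the relation becomes

$$\pi_{10}R_0+\pi_{01}R_1+\pi_{11}(R_0+R_1+H_0D_0+H_1D_1)=0.$$

It holds on a set of positive Lebesgue measure, and hence for all $a$ by analyticity. Exponentials with distinct exponents are linearly independent over the polynomials. So $R_0=R_1=0$ and $H_0D_0+H_1D_1=0$.

Since $D_0,D_1$ span the affine functions, the map $(H_0,H_1)\mapsto H_0D_0+H_1D_1$ sends a four-dimensional space onto the three-dimensional space of quadratics. Its kernel has dimension one. As $Q_z=-H_zB_z$, it follows that $\dim\mathcal N(c)=1$. ∎
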